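# Minimax signal detection over ellipsoids for all type I errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a Gaussian sequence for zero mean against a Sobolev ellipsoid of smoothness $\sigma$ and radius $R$ with a ball of radius $\rho$ removed. Ingster and Suslina found the minimax type II error probability up to $o(1)$ when the level satisfies $\log\alpha^{-1}=o(R^{2/(2\sigma+1)})$ and, for $\sigma>1/2$, when the level is very small. We find it for all $\sigma,\rho,R,\alpha$, with a nonasymptotic remainder of Berry–Esseen order.

In the critical zone $\log\alpha^{-1}\asymp R^{2/(2\sigma+1)}$ a new variance factor appears, and the likelihood ratio test for the extreme Gaussian prior ceases to be asymptotically minimax. We also find the exact condition under which testing is as easy as for a known signal. With a logarithmic loss in the remainder, the approximation extends to alternatives given by finitely many diagonal quadratic constraints.

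## 1 Introduction

### 1.1 Model

We observe
$$X_i=v_i+\xi_i,\qquad i=1,2,\dots,$$
where the $\xi_i$ are independent standard Gaussian variables and $v\in l^2$. The law of $X$ is $P_v$, and $|\cdot|$ is the Euclidean or $l^2$ norm. For testing $v=0$ against $v\in V$, set
$$\beta(\psi,V)=\sup_{v\in V}E_v(1-\psi),\qquad \beta(V,\alpha)=\inf_{\psi:\,E_0\psi\le\alpha}\beta(\psi,V).$$
We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density. Throughout, $T_\alpha=\Phi^{-1}(1-\alpha)$ and $L=\log\alpha^{-1}$.

### 1.2 Alternatives of interest

Our main object is the set
$$V=\Big\{v:\ \sum_i v_i^2\ge\rho^2,\ \ \sum_i i^{2\sigma}v_i^2\le R^2\Big\},\qquad \sigma>0,\quad 0<\rho\le R. \tag{1.1}$$
We put $p=2\sigma+1$. More generally, for vectors $c_i\in\mathbb R^m$ and a convex set $\mathcal C\subset\mathbb R^m$, we consider
$$V=\Big\{v\in l^2:\ \sum_i|c_i|v_i^2<\infty,\ \ \sum_i c_iv_i^2\in\mathcal C\Big\}. \tag{1.2}$$
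In both cases $U=\{(v_i^2):v\in V\}$ is a convex subset of $l^1$.

### 1.3 Structure of the paper

Section 2 reviews earlier work. Section 3 states the results, of which Theorem 3.1 is the main one. Section 4 studies the extreme problem and derives the corollaries. The theorems are proved in Section 5.

## 2 Previous results

### 2.1 Fixed level

For the set (1.1), let $q^2=\min_{u\in U}|u|^2/2$. Ermakov [2] (see also [7], relation (2.18)) proved that, for fixed $\alpha$, $R\to\infty$ and any family $\rho=\rho_R$,
$$\beta(V,\alpha)=\Phi(T_\alpha-q)+o(1). \tag{2.1}$$

### 2.2 Small levels

The closest work is that of Ingster and Suslina [7]. They introduced the extreme problem
$$K^2=\min_{u\in U}\ \frac12\sum_i\big(u_i-\log(1+u_i)\big). \tag{2.2}$$
Their main result, Theorem 3.1 of [7], states that
$$\beta(V,\alpha)=\Phi(\sqrt{2L}-\sqrt2K)+o(1)\qquad\text{if}\quad R^{1/(4\sigma+1)}\ll\rho\ll R^{1/p}. \tag{2.3}$$
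The relevant levels here are $L=o(R^{2/p})$. The bound is attained by the likelihood ratio test for the Gaussian prior whose variances solve (2.2).

For $\rho\asymp R^{1/p}$ they obtain distinguishability conditions, with a restriction on $\rho R^{-1/p}$ when $\sigma<1/2$. For $L\gg R^{2/p}$ they show that the critical radius is equivalent to $\sqrt{2L}$. Beyond (2.3), the error probability itself is found in one further case (Theorem 3.3 of [7]):
$$\beta(V,\alpha)=\Phi(\sqrt{2L}-\rho)+o(1)\qquad\text{if}\quad\sigma>1/2,\quad L^p/(\log L)^{4\sigma}\gg R^4. \tag{2.4}$$

Later, Ermakov [3] obtained lower bounds in the moderate deviation zone, and in [4] he studied large deviations for given quadratic tests. Ji and Nussbaum [8] treated sharp adaptation at a fixed level. Kim [9] found the critical radius for prescribed errors of both types, up to constant factors. To our knowledge, $\beta(V,\alpha)$ has not been determined up to $o(1)$ in the range left open by (2.3) and (2.4).

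### 2.3 Gaussian channels

The variance $S^2$ defined below has the same form as the dispersion of Gaussian channels in coding theory [12, 13]. We borrow two ideas from that literature. One is to compare the output law of a constrained input with a product Gaussian law. The other is to extract a logarithmic term by a change of measure and an anti-concentration bound.

The Gaussian prior, the statistic $t$ and inequality (4.3) below come from [7].

## 3 Main results

### 3.1 Sharp asymptotics for all levels

From now on $u$ is the minimizer in (2.2). Set
$$w_i=\frac{u_i}{1+u_i},\qquad S^2=\frac12\sum_iw_i^2(1+2u_i),\qquad \kappa=\frac{S}{\sqrt2K},\qquad z=\frac{L-K^2-\log|u|}{S}.$$
We always have $1\le\kappa^2\le3/2$; see (4.1).

**Theorem 3.1.** *Let $V$ be the set (1.1). For all $\sigma>0$, $0<\rho\le R$ and $\alpha\in(0,1)$ the following hold.*

*(1) Lower bounds.*
$$\beta(V,\alpha)\ge\Phi(z)-C(\sigma)/K.$$

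*(2) Upper bounds.*
$$\beta(V,\alpha)\le\Phi(z)+C/K.$$

*The constant $C$ is absolute, and $C(\sigma)$ is bounded on compact subsets of $(0,\infty)$.*

The proof is in Sections 5.2 and 5.4.

The upper bound uses two quadratic statistics,
$$t=\frac12\sum_iw_i(X_i^2-1-u_i),\qquad t'=\frac12\sum_iw_i(1-w_i)(X_i^2-1-u_i),$$
and the test
$$\psi_x=\mathbf 1\{t+\epsilon|t'|>xS\},\qquad \epsilon=10(1+|x|)/S, \tag{3.1}$$
with $x$ slightly larger than $z$. The test of [7] uses $t$ alone. The second statistic compensates for signals under which $t$ has an unfavourable variance.

**Remark 3.1.** The remainder cannot be replaced by $o(1/K)$. If $\rho=R$, then $V=\{\pm\rho e_1\}$, where $e_1=(1,0,\dots)$, and the minimax test rejects for large $|X_1|$. At $\alpha=2\Phi(-\rho)$ its error is $1/2-\Phi(-2\rho)$, whereas $Sz\to\frac12\log(\pi/2)$ as $\rho\to\infty$.

**Corollary 3.1.** *Fix $\sigma$ and let $R\to\infty$. Uniformly over $\rho\in(0,R]$ and $\alpha\in(0,1)$,*
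$$\beta(V,\alpha)=\Phi\Big(\frac{T_\alpha-\sqrt2K}{\kappa}\Big)+o(1).$$

### 3.2 The critical zone and very small levels

For $0<\ell\le1$ put $\omega(x)=\ell(1-x^{2\sigma})$ and, integrating over $(0,1)$,
$$I_1=\int\frac{\omega}{1-\omega},\quad I_2=\int\frac{x^{2\sigma}\omega}{1-\omega},\quad I_3=-\int\log(1-\omega),\quad I_4=\int\Big(\omega+\frac{\omega^2}2\Big).$$
We show in Section 4.2 that $f(\ell)=I_1I_2^{-1/p}$ increases continuously from $0$ to $f(1)\le\infty$. For $0<b<\infty$, take $\ell=f^{-1}(\min(b,f(1)))$ and define
$$\kappa^2(b)=\frac{bI_2^{1/p}-I_4}{bI_2^{1/p}-I_3}.$$
Since $bI_2^{1/p}\ge I_1>I_3>I_4$, we have $\kappa(b)>1$. For example, $\sigma=1/4$ and $b=3^{2/3}$ give $\kappa^2(b)=7/6$.

**Corollary 3.2.** *Fix $\sigma$. Let $R\to\infty$ and $\rho^2R^{-2/p}\to b\in[0,\infty]$.*

*(1) If $b=0$ or $b=\infty$, then $\kappa\to1$. In particular, the formula in (2.3) also holds whenever $\rho\gg R^{1/p}$.*

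*(2) If $0<b<\infty$, then $\kappa\to\kappa(b)>1$, so the formula in (2.3) fails in this zone.*

*(3) Let $0<b<\infty$ and $z\to x\in\mathbb R\setminus\{0\}$. Then all level $\alpha$ tests of the form $\psi=\mathbf 1\{t>\tau\}$ satisfy*
$$\liminf\beta(\psi,V)>\Phi(x)=\lim\beta(V,\alpha).$$

The next statement replaces the condition in (2.4) by a necessary and sufficient one.

**Corollary 3.3.** *Fix $\sigma>0$. Let $\rho\to\infty$ and $\nu_R=(R^2-\rho^2)^{1/p}/\rho\to\nu\in[0,\infty]$. If $\nu<\infty$, then uniformly in $\alpha$,*
$$\beta(V,\alpha)=\Phi\big(T_\alpha-\rho+\sigma(p/2\sigma)^{1/p}\nu\big)+o(1).$$
*The relation $\beta(V,\alpha)=\Phi(T_\alpha-\rho)+o(1)$ holds uniformly in $\alpha$ if and only if $\nu=0$.*

The corollaries are proved in Section 4.3, except for Corollary 3.2 (3), which is proved in Section 5.5.

### 3.3 General quadratic constraints

**Theorem 3.2.** *Let $V$ have the form (1.2), and suppose that the minimum in (2.2) is attained at some $u\ne0$. For all $\alpha\in(0,1)$ the upper bound of Theorem 3.1 holds, and*
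$$\Big|\beta(V,\alpha)-\Phi\Big(\frac{L-K^2}{S}\Big)\Big|\le C(m)\,\frac{\log(2+K)}{K}.$$
*The constant depends on $m$ only.*

The proof is in Sections 5.3 and 5.4.

The minimum is attained whenever $V$ is compact. So the theorem covers every compact ellipsoid with a ball removed, with no regularity condition on the semi-axes. By Theorem 3.1 and (4.2), the logarithm in the remainder cannot be dropped.

We prove that the correction $\log|u|$ is exact only for the sets (1.1). All our remainders are additive, so they do not describe exponentially small type II errors.

## 4 Some properties of the extreme problem

### 4.1 General relations

Substituting $u_i=\sum_{k\ge1}w_i^k$ gives
$$2K^2=\sum_i\sum_{k\ge2}\Big(1-\frac1k\Big)w_i^k,\qquad S^2=\sum_i\Big(\frac{w_i^2}2+\sum_{k\ge3}w_i^k\Big)=\sum_i\Big(u_i-w_i-\frac{w_i^2}2\Big). \tag{4.1}$$
Hence $2K^2\le S^2\le3K^2$, and $\kappa\to1$ if $\max_iw_i\to0$.

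We also have $u_i=w_i+w_iu_i$ and $w_i^2(1+2u_i)\le\min(u_i^2,2u_i)$. It follows that
$$\sum_iw_i^2\le\sum_iw_iu_i\le2S^2,\qquad\max_iu_i\le1+2S^2,\qquad S\le|u|\le3S^2\ \text{ if }S\ge1. \tag{4.2}$$

Put
$$A(v)=\sum_iw_i(v_i^2-u_i),\qquad B(v)=\sum_iw_i(1-w_i)(v_i^2-u_i).$$
The derivative of the functional in (2.2) at $u$, along the segment towards $(v_i^2)$, equals $A(v)/2$. Since $U$ is convex,
$$A(v)\ge0\qquad\text{for all }v\in V. \tag{4.3}$$
For every $v\in l^2$,
$$E_vt=\frac{A(v)}2,\qquad E_vt'=\frac{B(v)}2,\qquad s^2(v):=\operatorname{Var}_vt=S^2+A(v)-B(v). \tag{4.4}$$

### 4.2 Sobolev ellipsoids

For (1.1) the set $U$ is compact in $l^1$ and the functional is continuous and strictly convex. So the minimizer exists and is unique.

If $\rho<R$, Slater's condition holds, and the Kuhn–Tucker theorem gives $w_i=(\lambda-\mu i^{2\sigma})_+$ with $\lambda,\mu\ge0$, as in [7]. Both multipliers are positive, because $u\ne0$ and $w_i\to0$. Hence both constraints are equalities, and $u_2>0$. Thus, for some real $n\ge2$,
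$$w_i=\lambda(1-a_i)_+,\quad a_i=(i/n)^{2\sigma},\qquad\sum_iu_i=\rho^2,\qquad\sum_ii^{2\sigma}u_i=R^2. \tag{4.5}$$
For $\rho=R$ the same holds with $n=2$.

Since $w_1<1$, we have $\lambda\le\lambda_\sigma:=(1-4^{-\sigma})^{-1}$. For $i<n$ we also have $1-w_i\ge1-(1-a_i)/(1-a_1)\ge a_i-a_1$. Therefore
$$(a_i-a_1)u_i\le w_i,\qquad 1+u_i\le\lambda_\sigma/a_i\quad(2\le i<n),\qquad R^2-\rho^2\le n^p. \tag{4.6}$$

For the set (1.1) we normalize the constraint vectors as $c_i=(1,-a_i)^\top$. The matrix $n^{-1}\sum_{i<n}(1-a_i)^2c_ic_i^\top$ is a Riemann sum, with error $O(1/n)$, for a positive definite matrix that is continuous in $\sigma$. So there are $n_0$ and $\gamma>0$, locally uniform in $\sigma$, such that
$$\sum_iw_i^2c_ic_i^\top\ge\gamma n\lambda^2\,\mathbf I\qquad\text{for }n\ge n_0. \tag{4.7}$$

We next check the properties of $f$. For $\tilde u=\omega/(1-\omega)$ we have $\ell\,\partial_\ell\tilde u=\tilde u(1+\tilde u)$. Thus $\ell I_1'/I_1$ and $\ell I_2'/I_2$ are the means of the decreasing function $1+\tilde u(x)$ under densities proportional to $\tilde u$ and to $x^{2\sigma}\tilde u$. The second mean is the smaller and $p>1$, so $f'>0$. Also $f\asymp\ell^{1-1/p}$ near $0$, and $f(\ell)\to f(1)$ as $\ell\uparrow1$ by monotone convergence.

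**Proposition 4.1.** *Fix $\sigma$. Let $R\to\infty$ and $\rho^2R^{-2/p}\to b$.*

*(1) If $b=0$, then $\kappa\to1$ and $K=o(\rho)$.*

*(2) If $0<b<\infty$, then $\kappa\to\kappa(b)$, $\lambda\asymp1$, $S^2\asymp n\to\infty$ and $\limsup\sqrt2K/\rho<1$.*

*(3) If $b=\infty$, then $\kappa\to1$ and $\rho-\sqrt2K=(1+o(1))\,\sigma(p/2\sigma)^{1/p}\nu_R+o(1)$.*

**Proof.** It suffices to consider subsequences along which $\lambda\to\ell$, $\rho^2/n\to r\in[0,\infty]$, and $n$ is either bounded or tends to infinity.

If $n\to\infty$, then $\ell\le1$ because $w_1<1$. Dominated convergence, justified by (4.6), then gives
$$\frac{R^2-\rho^2}{n^p}\to I_2(\ell),\qquad\frac1n\sum_{i\ge2}\log(1+u_i)\to I_3(\ell),\qquad\frac1n\sum_i\Big(w_i+\frac{w_i^2}2\Big)\to I_4(\ell). \tag{4.8}$$
In this case $r\ge I_1(\ell)$ by Fatou's lemma, with equality if $\ell<1$. There are three possibilities.

(i) Let $\ell=0$. Then $n\to\infty$, $\rho^2\asymp n\lambda$ and $R^2\asymp n^p\lambda$, so $b=0$. By (4.1), $\kappa\to1$ and $K^2=o(\rho^2)$.

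(ii) Let $\ell>0$ and $r<\infty$. Then $n\to\infty$ by (4.6), and $b=rI_2^{-1/p}\in(0,\infty)$. We have $b=f(\ell)$ if $\ell<1$, and $b\ge f(1)$ if $\ell=1$. Since $\log(1+u_1)=O(\log n)$, relations (2.2), (4.1) and (4.8) give $2K^2/n\to r-I_3$ and $S^2/n\to r-I_4$. This yields (2).

(iii) Let $r=\infty$. Then $R^{2/p}\le\rho^{2/p}+n=o(\rho^2)$, so $b=\infty$. Either $n$ is bounded or $\ell=1$. As $I_2(1)=2\sigma/p$ and $I_3(1)=2\sigma$, in both cases
$$\rho^2-2K^2=\sum_i\log(1+u_i)=(2\sigma+o(1))n+O(\log\rho),$$
$$\rho\nu_R=\big((2\sigma/p)^{1/p}+o(1)\big)n+O(1).$$
Hence $2K^2\sim\rho^2$. Since $2K^2\le S^2\le\rho^2$, this yields (3). □

### 4.3 Proofs of the corollaries

**Proof of Corollary 3.1.** We argue along subsequences. First let $K\to\infty$. By Theorem 3.1 and (4.2), $\beta(V,\alpha)=\Phi((L-K^2)/S)+o(1)$. Moreover,
$$\frac{L-K^2}{S}=\frac{\sqrt{2L}-\sqrt2K}{\kappa}\cdot\frac{\sqrt L+K}{2K}.$$
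The second factor is at least $1/2$, and it tends to $1$ when the first is bounded. If $\alpha\to0$, then $T_\alpha=\sqrt{2L}+o(1)$ and the claim follows. If $\alpha$ stays away from $0$, both sides of the claim tend to $0$.

Now let $K$ be bounded. Then $u_1$ is bounded by (4.2), so $R^2\le n^pu_1$ forces $n\to\infty$. By (4.7) and (4.2), $\lambda\to0$. Hence $\kappa\to1$ and
$$2K^2\le q^2\le|u|^2/2=2K^2(1+o(1)).$$
The claim follows from (2.1). The convergence is uniform in $\alpha$ by monotonicity (Pólya's theorem). □

Parts (1) and (2) of Corollary 3.2 follow from Corollary 3.1 and Proposition 4.1.

**Proof of Corollary 3.3.** Pass to a subsequence along which the limit $b$ exists. If $b<\infty$, then $\nu_R\sim R^{2/p}/\rho\to\infty$. So $\nu<\infty$ implies $b=\infty$, and Proposition 4.1 (3) with Corollary 3.1 gives the formula.

If $\nu=\infty$, then $\rho-\sqrt2K\to\infty$ in each case of Proposition 4.1. At $T_\alpha=\rho$ we get $\beta(V,\alpha)\to1$, while $\Phi(T_\alpha-\rho)=1/2$. □

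## 5 Proofs of Theorems

We may assume that $S$ exceeds a sufficiently large constant, since otherwise the theorems hold trivially. Constants may depend on $\sigma$ in Section 5.2 and on $m$ in Section 5.3. In Section 5.4 they are absolute. We repeatedly use the inequality
$$\sup_x|\Phi(ax+a')-\Phi(x)|\le C(|a-1|+|a'|),\qquad a\ge1/2.$$

Let $\eta_i$ be independent standard Gaussian variables, and for $h\in l^1$ put
$$Y(h)=\sum_ih_i(\eta_i^2-1).$$
Products and powers of sequences are taken coordinatewise.

### 5.1 Auxiliary lemmas

The first lemma is standard. Its proof uses the method of Nourdin and Peccati [11].

**Lemma 5.1.** *Let $0\ne h\in l^1$ with $0\le h_i\le1$. Put $F=\frac12\sum h_i(X_i^2-1-v_i^2)$ and $s^2=\frac12\sum h_i^2(1+2v_i^2)$. Then*
$$\sup_\tau|P_v(F\le\tau)-\Phi(\tau/s)|\le\frac3{2s},\qquad P_v(F\le-\tau)\le e^{-\tau^2/2s^2}\quad(\tau\ge0).$$

**Proof.** By truncation we may assume that the sums are finite. Gaussian integration by parts gives $E\,Fg(F)=E\,\Gamma g'(F)$ for Lipschitz $g$, where
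$$\Gamma=\sum h_i^2(\xi_i/2+v_i)(\xi_i+v_i).$$
Here $E\Gamma=s^2$ and $\operatorname{Var}\Gamma=\sum h_i^4(\frac12+\frac94v_i^2)\le\frac94s^2$. The solution of Stein's equation for a half-line has derivative bounded by $1$. So the Kolmogorov distance is at most $E|1-\Gamma/s^2|\le3/(2s)$.

For $\theta\ge0$,
$$\log E_ve^{-\theta F}=\frac12\sum\Big(\theta h_i-\log(1+\theta h_i)+\frac{\theta^2h_i^2v_i^2}{1+\theta h_i}\Big)\le\frac{\theta^2s^2}2.$$
Markov's inequality gives the second bound. □

The next lemma is a local lower bound which remains valid when a few coordinates dominate.

**Lemma 5.2.** *Let $\mathcal F\subset l^1$ be a linear space of dimension at most $d$, and let $h^1,\dots,h^k\in\mathcal F$ be orthonormal in $l^2$. Put $Z=(Y(h^1),\dots,Y(h^k))$ and*
$$\Omega_{\mathcal F}=\{|Y(h)|\le|h|/30\ \text{ for all }h\in\mathcal F\}.$$
*There is $c(d)>0$ such that, for every Borel set $D\subset\{x\in\mathbb R^k:|x|\le1/60\}$,*
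$$P(\{Z\in D\}\cap\Omega_{\mathcal F})\ge c(d)\operatorname{vol}(D).$$

**Proof.** We may assume $\dim\mathcal F=d$. Complete the system to an orthonormal basis and put $g_i=(h_i^1,\dots,h_i^d)^\top$. Then $\sum g_ig_i^\top=\mathbf I$, $|g_i|\le1$ and $\sum|g_i|^2=d$. It suffices to show that the law of $\tilde Z=\sum g_i(\eta_i^2-1)$ dominates $c(d)$ times Lebesgue measure on the ball of radius $1/30$. Indeed, we can then integrate over the product of $D$ and a ball of radius $1/60$ in $\mathbb R^{d-k}$.

By the polar representation of a Gaussian variable, we may write $\eta_i^2=(1+\zeta_i)\mathcal E_i$. Here $\mathcal E_i$ is standard exponential, $\zeta_i$ is the cosine of a uniform angle, and all these variables are independent. Thus
$$\tilde Z=\sum\zeta_ig_i+\sum(1+\zeta_i)(\mathcal E_i-1)g_i. \tag{5.1}$$
Let $\tilde g_i=(g_i,g_ig_i^\top)\in\mathbb R^{d+d^2}$, so that $|\tilde g_i|^2\le2|g_i|^2$. We claim that
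$$P\Big(\Big|\sum\zeta_i\tilde g_i\Big|\le\frac1{30}\Big)\ge c(d). \tag{5.2}$$

Fix a smooth function $0\le\chi\le1$ which equals $1$ on the ball of radius $1/120$ and vanishes outside the ball of radius $1/60$. Its mean under any centred Gaussian law with covariance at most $d\,\mathbf I$ is at least some $c'(d)>0$. Consider the part of the sum in (5.2) with $|\tilde g_i|\le\theta$. Replace its $\zeta_i$ one at a time by $\mathcal N(0,1/2)$ variables. By Taylor's formula (Lindeberg's argument), this changes the mean of $\chi$ by at most
$$C(d)\sum_{|\tilde g_i|\le\theta}|\tilde g_i|^3\le2d\,C(d)\,\theta.$$
So for a small $\theta=\theta(d)$, this part has norm at most $1/60$ with probability at least $c'(d)/2$.

There are at most $k_0=2d/\theta^2$ other indices. With probability bounded below in terms of $d$, all of them have $|\zeta_i|\le1/(120k_0)$, and then they contribute at most $1/60$. By independence, (5.2) follows.

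Now condition on a sequence $(\zeta_i)$ in the event (5.2). By (5.1), $\tilde Z$ is then log-concave and its mean has norm at most $1/30$. Its covariance $\sum(1+\zeta_i)^2g_ig_i^\top$ lies between $\frac{14}{15}\mathbf I$ and $4\mathbf I$, because $1+2\zeta_i\le(1+\zeta_i)^2\le4$.

A log-concave density on $\mathbb R^d$ with mean $0$ and covariance $\mathbf I$ is bounded below, on the ball of radius $1/9$, by a positive constant depending only on $d$ ([10], Theorem 5.14). Since $\sqrt{15/14}\cdot\frac1{15}<\frac19$, the conditional density of $\tilde Z$ is at least $c(d)$ on the ball of radius $1/30$. □

Let $\pi$ be the law of $v=(\sqrt{u_i}\,\eta_i)$. Under $\pi$ we have $A(v)=Y(wu)$ and $B(v)=Y(w^2)$. The mixture $Q=\int P_v\,\pi(dv)=\prod\mathcal N(0,1+u_i)$ satisfies $dQ/dP_0=e^{K^2+t}$.

For a set $G$ with $\pi(G)>0$, let $P_G=\int P_v\,\pi(dv\,|\,G)$. By Bayes' formula, $dP_G/dQ=\pi(G\,|\,X)/\pi(G)$.

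**Lemma 5.3.** *Suppose that every $v\in G$ satisfies*
$$|A(v)|\le1,\qquad|B(v)|\le S,\qquad\operatorname{dist}(v,V)\le1/S, \tag{5.3}$$
*and that $P_G(dP_G/dQ>N)\le1/S$ for some $N>0$. Then*
$$\sup_\tau|P_G(t\le\tau)-\Phi(\tau/S)|\le C/S, \tag{5.4}$$
*and every test $\psi$ of level $\alpha$ satisfies*
$$\beta(\psi,V)+\frac1S\ \ge\ E_G(1-\psi)\ \ge\ \Phi\Big(\frac{L-K^2-\log(NS)}S\Big)-\frac CS. \tag{5.5}$$

**Proof.** By (4.4), on $G$ we have $|E_vt|\le1/2$ and $|s(v)-S|\le2$. So (5.4) follows from Lemma 5.1.

Take $\tau=L-K^2-\log(NS)$. Outside the events $\{t>\tau\}$ and $\{dP_G/dQ>N\}$ we have $dP_G/dP_0\le Ne^{K^2+\tau}=1/(\alpha S)$. Hence $E_G\psi\le P_G(t>\tau)+2/S$, which gives the second inequality in (5.5). The first holds because the total variation distance between $P_v$ and $P_{v'}$ is at most $|v-v'|$. □

### 5.2 Proof of Theorem 3.1 (1)

**The case $n<n_0$.** By (4.6), $u_i=O(1)$ for $i\ge2$, so $u_1=\rho^2+O(1)$. Therefore
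$$S^2=\rho^2+O(1),\qquad K^2+\log|u|=\rho^2/2+\log\rho+O(1).$$
Take $v=\rho e_1\in V$ and $\tau=L-\rho^2/2-\log\rho=Sz+O(1)$. Under $P_v$, $\log(dP_v/dP_0)=\rho^2/2+\rho\xi_1$. A test of level $\alpha$ thus has
$$E_v\psi\le P(\rho\xi_1>\tau)+\alpha e^{\rho^2/2+\tau}=1-\Phi(\tau/\rho)+1/\rho.$$
This gives the required bound.

**The case $n\ge n_0$.** We condition $\pi$ on both constraints being almost equalities. Put
$$W=\sum_{i<n}c_i(v_i^2-u_i),\qquad\Sigma_0=\sum_iu_i^2c_ic_i^\top.$$
Let $\mathcal F$ be the span of $u$, $(a_iu_i)$, $w^2$ and $w^3$, and set
$$G=\{W\in[0,\delta]^2\}\cap\Omega_{\mathcal F},\qquad\delta=\gamma'\lambda,$$
where $\gamma'=\gamma'(\sigma)>0$ is small.

By (4.5), $G\subset V$. On $G$ we have $0\le A=\lambda(W_1+W_2)\le2\gamma'\lambda_\sigma^2\le1$. By (4.2), both $|Y(w^2)|$ and $|Y(w^3)|$ are at most $S/2$ there. So (5.3) holds.

*Prior probability of $G$.* By (4.7), $\Sigma_0\ge\gamma n\lambda^2\mathbf I$. For small $\gamma'$, the set $\Sigma_0^{-1/2}[0,\delta]^2$ therefore lies in the ball of radius $1/60$. Lemma 5.2 with $Z=\Sigma_0^{-1/2}W$ gives $\pi(G)\ge c\delta^2(\det\Sigma_0)^{-1/2}$.

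For a positive definite $2\times2$ matrix $M$,
$$\det M=M_{11}\min_r\,(r,1)M(r,1)^\top. \tag{5.6}$$
Taking $r=a_1$ and using (4.6), we get
$$\det\Sigma_0\le|u|^2\sum u_i^2(a_i-a_1)^2\le|u|^2n\lambda^2.$$
Hence
$$\pi(G)\ge\frac{c\,\delta^2}{|u|\,\lambda\sqrt n}. \tag{5.7}$$

*Posterior probability of $G$.* Under the prior $\pi$ and given $X$, the $v_i$ are independent $\mathcal N(w_iX_i,w_i)$ variables. Let $\phi_X(\theta)$ be the conditional characteristic function of $W$, and put $\theta_i=\langle\theta,c_i\rangle$. Then
$$|\phi_X(\theta)|=\prod_{i<n}(1+4w_i^2\theta_i^2)^{-1/4}\exp\Big(-\frac{2w_i^3X_i^2\theta_i^2}{1+4w_i^2\theta_i^2}\Big).$$
On the square $[-1/\delta,1/\delta]^2$ we have $|w_i\theta_i|\le2/\gamma'$. So on this square
$$|\phi_X(\theta)|\le e^{-c\,\theta^\top\Sigma(X)\theta},\qquad\Sigma(X)=\sum_iw_i^2(1+w_iX_i^2)c_ic_i^\top.$$
Esseen's inequality [5] bounds the probability of any square of side $\delta$ by $C\delta^2\int_{[-1/\delta,1/\delta]^2}|\phi_X|$. Together with (5.6) and (4.7), this gives
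$$\pi(G\,|\,X)\le\frac{C\delta^2}{\sqrt{\det\Sigma(X)}}\le\frac{C\delta^2}{\lambda\sqrt{n\,\Sigma_{11}(X)}}. \tag{5.8}$$

Let $v\in G$. Since $w^3u=wu-w^2-w^3$,
$$E_v\Sigma_{11}(X)=\sum w_i^2(1+u_i)+A(v)-Y(w^2)-Y(w^3)\ge S^2-S.$$
Also $\operatorname{Var}_v\Sigma_{11}(X)\le4s^2(v)\le8S^2$. By Chebyshev's inequality, $P_G(\Sigma_{11}(X)<S^2/2)\le1/S$.

Dividing (5.8) by (5.7), we see that Lemma 5.3 applies with $N=C|u|/S$. Then $\log(NS)=\log|u|+O(1)$, and (5.5) is the required bound. All constants depend on $\sigma$ only through $n_0$, $\gamma$ and $\lambda_\sigma$ and an upper bound for $\sigma$. □

### 5.3 Proof of Theorem 3.2: lower bounds

The set $V$ may now have $\pi$-measure zero. We therefore condition on a neighbourhood of the constraints and then correct the signal.

Consider the span of $wu$ and of the $m$ coordinate sequences of $(c_iu_i)$. Take an orthonormal basis $h^1,\dots,h^k$ of it, where $k\le m+1$. Put $g_i=(h_i^1,\dots,h_i^k)^\top$ and $Z=\sum g_i(\eta_i^2-1)$. Let $\mathcal F$ be spanned by $w^2$, the $h^j$ and all products $h^jh^l$. Set
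$$G=\{|Z|\le\delta\}\cap\Omega_{\mathcal F},\qquad\delta=1/(60S^2),$$
discarding the null set on which $\sum|c_i|v_i^2=\infty$.

Lemma 5.2 gives $\pi(G)\ge c(m)\delta^k$. On $G$ we have $|A|\le|wu|\delta\le1$ and $|B|\le S$, by (4.2). It remains to check the last condition in (5.3).

Let $M=\sum\eta_i^2g_ig_i^\top$. For a unit vector $e$, the sequence $(\langle e,g_i\rangle^2)$ belongs to $\mathcal F$, sums to $1$ and has norm at most $1$. So $M\ge\mathbf I/2$ on $G$. Put $\theta=-M^{-1}Z$, so that $|\langle\theta,g_i\rangle|\le2\delta<1$, and define
$$v_i'=v_i\sqrt{1+\langle\theta,g_i\rangle}.$$
Then
$$\sum g_i\big(\eta_i^2(1+\langle\theta,g_i\rangle)-1\big)=Z+M\theta=0.$$
Consequently $\sum c_iv_i'^2=\sum c_iu_i\in\mathcal C$, that is, $v'\in V$. Moreover,
$$|v-v'|^2\le\sum u_i\eta_i^2\langle\theta,g_i\rangle^2\le3S^2\,Z^\top M^{-1}Z\le6S^2\delta^2\le S^{-2}.$$
Lemma 5.3 applies with $N=1/\pi(G)$, and $\log(NS)\le C(m)\log S$. This proves the lower bound. □

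### 5.4 Upper bounds in Theorems 3.1 and 3.2

**Lemma 5.4.** *There are absolute constants $c_0,C>0$ with the following property. Let $0\ne h\in l^1$ be nonnegative, and let $\Delta$ be an interval of length $2$. If $\Delta\subset[-c_0|h|,\infty)$, or if $\max_ih_i\le|h|/2$, then $P(Y(h)\in\Delta)\le C/|h|$.*

**Proof.** Let $Y=Y(h)/|h|$, with distribution function $F$. We have $EY=0$, $EY^2=2$ and $EY^4\le60$. Hölder's inequality bounds $EY_-=E|Y|/2$ from below. The Paley–Zygmund inequality then gives $F(-2c_0)\ge c_0$ for some absolute $c_0>0$.

The function $F$ is log-concave, because $Y$ is a convex function of $\eta$ and Gaussian measure is log-concave. Hence, for $-c_0\le\tau<\tau'$,
$$\frac{F(\tau')-F(\tau)}{\tau'-\tau}\le\frac{\log F(\tau')-\log F(\tau)}{\tau'-\tau}\le\frac{\log F(-c_0)-\log F(-2c_0)}{c_0}\le\frac{\log c_0^{-1}}{c_0}.$$
This settles the first case.

In the second case $4h_i^2/|h|^2\le1$. By concavity of the logarithm,
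$$|Ee^{\mathrm i\theta Y}|=\prod(1+4\theta^2h_i^2/|h|^2)^{-1/4}\le(1+\theta^2)^{-1}.$$
So $Y$ has a density bounded by $1/2$. □

Let $|x|\le\log S$ and $y=1+|x|$. Then $\epsilon=10y/S\le1/4$. The test (3.1) rejects when one of the statistics
$$t^\pm=t\pm\epsilon t'=\frac12\sum w_i^\pm(X_i^2-1-u_i),\qquad w_i^\pm=w_i\pm\epsilon w_i(1-w_i)\in[0,1),$$
exceeds $xS$. We shall prove that
$$E_0\psi_x\le|u|^{-1}\exp(-K^2-xS+C_1y^2),\qquad\beta(\psi_x,V)\le\Phi(x)+C/S. \tag{5.9}$$

**Type I error.** Put $u_i^\pm=w_i^\pm/(1-w_i^\pm)$ and $Q^\pm=\prod\mathcal N(0,1+u_i^\pm)$. Since $1-w_i^\pm=(1-w_i)(1\mp\epsilon w_i)$,
$$|u_i^\pm-u_i|=\frac{\epsilon u_i}{1\mp\epsilon w_i}\le2\epsilon u_i\le\frac{u_i}2.$$
Using (4.2) and the inequality $a+\log(1-a)\ge-a^2$ for $|a|\le1/2$, we get
$$\log\frac{dQ^\pm}{dP_0}=t^\pm+K^2+\frac12\sum\big(\pm\epsilon w_i+\log(1\mp\epsilon w_i)\big)\ge t^\pm+K^2-100y^2.$$
Therefore
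$$P_0(t^\pm>xS)\le e^{-K^2-xS+100y^2}\sum_{j\ge0}e^{-j}\,Q^\pm(j<t^\pm-xS\le j+1). \tag{5.10}$$

Under $Q^\pm$, the variable $2t^\pm$ is distributed as $Y(u^\pm)+\sum w_i^\pm(u_i^\pm-u_i)$. By (4.2), the last sum is at most $5\epsilon S^2=50yS$ in absolute value. Each probability in the sum in (5.10) thus has the form $P(Y(u^\pm)\in\Delta)$, where $\Delta\subset[-52yS,\infty)$ has length $2$.

If $c_0|u|\ge104yS$, the first case of Lemma 5.4 bounds this probability by $C/|u|$.

Otherwise $|u|\le CyS$. Let $J=\{i:u_i\le S/6\}$. Then
$$2S^2\le\sum_{i\in J}u_i^2+2\sum_{i\notin J}u_i\le\sum_{i\in J}u_i^2+\frac{12|u|^2}S\le\sum_{i\in J}u_i^2+Cy^2S.$$
So $\sum_Ju_i^2\ge S^2$ for large $S$. The sequence $(u_i^\pm)_{i\in J}$ then has norm at least $S/2$ and entries at most $S/4$. Conditioning on the other coordinates, the second case of Lemma 5.4 gives the bound $C/S\le Cy/|u|$.

In either case (5.10) yields the first inequality in (5.9).

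**Type II error.** Fix $v\in V$ and write $s=s(v)$. Of the two statistics $t^\pm$, use the one whose sign is that of $B(v)$. By (4.3) and (4.4), its mean $\mu_v$ satisfies
$$\mu_v=\frac{A+\epsilon|B|}2\ge\frac\epsilon2|A-B|=\frac\epsilon2|s^2-S^2|\ge5y\,|s-S|.$$
Its standard deviation $s'$ lies between $(1-\epsilon)s$ and $(1+\epsilon)s$.

Suppose $s\ge S/2$. Since $xS-\mu_v\le xs$, Lemma 5.1 gives
$$E_v(1-\psi_x)\le\Phi(xs/s')+C/S\le\Phi(x)+2\epsilon|x|\varphi(4x/5)+C/S\le\Phi(x)+C/S.$$

Suppose $s<S/2$. Then $xS-\mu_v\le-3yS/2$ and $s'\le3S/4$. The tail bound of Lemma 5.1 gives
$$E_v(1-\psi_x)\le e^{-2y^2}\le\varphi(y)\le\Phi(-|x|)\le\Phi(x).$$
This proves (5.9).

**Choice of $x$.** If $|z|\le\frac12\log S$, take $x=z+4C_1(1+|z|)^2/S$. For large $S$ we have $0\le x-z\le1$, so $y\le2(1+|z|)$ and $xS-C_1y^2\ge zS$. By (5.9), $\psi_x$ has level $\alpha$, and
$$\beta(\psi_x,V)\le\Phi(x)+C/S\le\Phi(z)+C/S.$$

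If $z>\frac12\log S$, then $\Phi(z)\ge1-1/S$ and there is nothing to prove. If $z<-\frac12\log S$, use the test built for the value $-\frac12\log S$. Its level is smaller than $\alpha$ and its type II error is at most $C/S$.

The only property of $V$ used here is (4.3), so the bound holds for both (1.1) and (1.2). Finally, $z\le(L-K^2)/S$ by (4.2), which completes the proof of Theorem 3.2. □

### 5.5 Proof of Corollary 3.2 (3)

By Proposition 4.1, $\lambda\asymp1$ and $S^2\asymp n\to\infty$. Apply (5.4) and (5.5), with the set $G$ of Section 5.2, to the test $\mathbf 1\{t>\tau\}$. They give $\liminf\tau/S\ge x$.

Let $k=\lfloor n/4\rfloor$. For $i\le k$, denote the weights at the indices $i$, $i+k$, $i+2k$ by $w'>w''>w'''$. These weights and their differences are bounded away from zero. Add to $u$, at these three indices, the vector
$$\theta\,(w''-w''',\ \ w'''-w',\ \ w'-w''),$$
where $\theta\ne0$ is a small constant of either sign. Doing this for all $i\le k$ produces a nonnegative sequence $(v_i^2)$.

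Each added vector is orthogonal to $(1,1,1)$ and to $(w',w'',w''')$. By (4.5), $v\in V$ and $A(v)=0$. On the other hand,
$$s^2(v)-S^2=\theta\sum_{i\le k}(w'-w'')(w''-w''')(w'-w''').$$
The sum is of order $n\asymp S^2$.

Choose the sign of $\theta$ opposite to that of $x$. Then $s(v)\asymp S$ and $\liminf xS/s(v)>x$. By Lemma 5.1,
$$\liminf P_v(t\le\tau)=\liminf\Phi(\tau/s(v))>\Phi(x).\qquad\square$$

## References

Background on the Gaussian testing problem is in [6], and on Stein's equation in [1].

[1] Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. Normal Approximation by Stein's Method. Springer, 2011.

[2] Ermakov, M.S. Minimax detection of a signal in a Gaussian white noise. Theory Probab. Appl., v. 35 (1990), 667–679.

[3] Ermakov, M.S. Nonparametric hypothesis testing with small type I or type II error probabilities. Problems Inform. Transmission, v. 44 (2008), 119–137.

[4] Ermakov, M.S. Nonparametric signal detection with small values of type I and type II error probabilities. Zapiski Nauchn. Sem. POMI, v. 510 (2022), 124–142; arXiv:2206.14511.

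[5] Esseen, C.G. On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete, v. 5 (1966), 210–216.

[6] Ingster, Yu.I. and Suslina, I.A. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Lecture Notes in Statistics, v. 169, Springer, 2003.

[7] Ingster, Yu.I. and Suslina, I.A. Minimax nonparametric hypothesis testing for small type I errors. WIAS Preprint No. 867, Berlin, 2003. (Our comparisons and theorem numbers refer to this preprint.)

[8] Ji, P. and Nussbaum, M. Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. Electron. J. Statist., v. 11 (2017), 4515–4562.

[9] Kim, I. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.

[10] Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms, v. 30 (2007), 307–358.

[11] Nourdin, I. and Peccati, G. Stein's method on Wiener chaos. Probab. Theory Related Fields, v. 145 (2009), 75–118.

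[12] Polyanskiy, Y., Poor, H.V. and Verdú, S. Channel coding rate in the finite blocklength regime. IEEE Trans. Inform. Theory, v. 56 (2010), 2307–2359.

[13] Tan, V.Y.F. and Tomamichel, M. The third-order term in the normal approximation for the AWGN channel. IEEE Trans. Inform. Theory, v. 61 (2015), 2430–2438; arXiv:1311.2337.
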